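# On the exactness of the t-test after blinded continuous monitoring of normal outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trials that monitor the blinded variance are usually analysed with the ordinary two-sample t-test, which then keeps its level only approximately. We ask whether the sampling rule can be chosen so that the unadjusted test is exact, for normal outcomes with a common unknown variance that are observed in pairs. At a prescribed level it can. If the initial sample size exceeds a constant depending only on the level, a randomized blinded modification of the Friede–Miller rule gives exactly the nominal type I error rate for every variance. Its expected number of additional observations tends to zero as the required sample size grows. Exactness at all levels, conditionally on the final sample size, behaves differently. A rule with this property that terminates for all parameter values cannot adapt to the variance, whether it is blinded or not. If termination is required only on a bounded parameter region, a blinded branching rule has the property and does adapt. Among such rules that terminate near a planning range and rarely stop short on it, we find the smallest asymptotic worst-case inflation of the expected sample size.

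## 1. Introduction

Let $X_1,X_2,\ldots\sim N(\mu_1,\sigma^2)$ and $Y_1,Y_2,\ldots\sim N(\mu_2,\sigma^2)$ be independent outcomes that arrive in pairs $(X_i,Y_i)$. We test $H_0:\mu_1=\mu_2$ against $H_1:\mu_1>\mu_2$ at level $\alpha\in(0,1/2)$. Write $\mu=(\mu_1+\mu_2)/2$ and $\bar Z_n=(\bar X_n+\bar Y_n)/2$. The blinded variance estimator is
$$
\hat\sigma^2_{n,blind}=\frac{Q_n}{2n-1},\qquad Q_n=\sum_{i=1}^n\{(X_i-\bar Z_n)^2+(Y_i-\bar Z_n)^2\}.
$$
Let $\hat\sigma^2_{n,unblind}$ be the pooled within-group estimator. The t-test rejects when
$$
T_n=\sqrt{n/2}\,(\bar X_n-\bar Y_n)/\hat\sigma_{n,unblind}
$$
exceeds the Student quantile $t_{2n-2,1-\alpha}$.

With known variance, power $1-\beta$ at the difference $\delta_a$ calls for $n_{req}=v\sigma^2$ pairs, where $v=2\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\}^2/\delta_a^2$. For unknown variance, Friede and Miller (2012) proposed stopping at
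$$
N_b=\min\{n\ge n_1:\hat\sigma^2_{n,blind}\le n/v\},\tag{1}
$$
where $n_1$ is the initial sample size. Xu and Friede (2025) obtained moment bounds and limit theorems for $N_b$, but did not study the final test.

A main argument for blinded adaptation is that the final test can be left as it is. Kieser and Friede (2003) supported this numerically for a single review. Glimm and Läuter (2013) then showed that the level can be exceeded, and Lu (2016) derived the exact distribution of the statistic. Recent guarantees for the unadjusted test are asymptotic (Xu et al., 2026) or numerical (Maeda et al., 2026).

The exact methods known to us all change the test. They use part of the data for the variance or adjust the critical value (Stein, 1945; Coffey and Muller, 2001), or they use permutation, rotation or combination tests (Glimm and Läuter, 2013; Proschan et al., 2014). One can also monitor only the pair sums, as in Xing and Ganju (2005), and use the paired t-test with half the degrees of freedom. To our knowledge, it has not been determined whether a rule that adapts to the variance can leave the ordinary test exact.

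We answer this question for two meanings of exactness: the overall error rate at one prescribed level, and Student's distribution given the final sample size. The first can be achieved at vanishing expected cost. The second rules out adaptation for rules that always terminate. It permits adaptation on a bounded planning range, at a price that we compute.

Section 2 states the results, Section 3 gives a numerical illustration, and Section 4 discusses their limits. The proofs are in the supplementary material.

## 2. Main results

A *rule* is a stopping time $N\in\{2,3,\ldots,\infty\}$ for the sequence of pairs. It may use independent random numbers. It is *blinded* if it uses the data only through the unordered pairs $\{X_i,Y_i\}$. It *terminates* at a parameter value if $\mathbb P(N<\infty)=1$ there.

**Theorem 1.** *For each $\alpha\in(0,1/2)$ there is a constant $n_0(\alpha)$ with the following property. For all $n_1\ge n_0(\alpha)$ and $v>0$ there is a randomized blinded rule $N_e\ge N_b$, terminating at all parameter values, such that:*

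*(i) Under $H_0$, for every $\mu$ and every $\sigma^2>0$,*
$$
\mathbb P\big(T_{N_e}>t_{2N_e-2,1-\alpha}\big)=\alpha .
$$

*(ii) For any $\mu_1,\mu_2$, as $\sigma\to\infty$ or $v\to\infty$ with the other quantities fixed,*
$$
\mathbb P(N_e\ne N_b)=\mathcal O(n_{req}^{-4/3}),\quad 
\mathbb E(N_e-N_b)=\mathcal O(n_{req}^{-1/3}),\quad 
\mathbb E\{(N_e-N_b)^2\}=\mathcal O(n_{req}^{2/3}).
$$

Part (i) is a finite-sample identity for the usual statistic, computed from all the data and compared with the usual critical value. By symmetry, the two-sided test has error rate exactly $2\alpha$. By part (ii), the limits of the first two moments and the asymptotic normality obtained by Xu and Friede (2025) carry over to $N_e$. The power changes by $\mathcal O(n_{req}^{-4/3})$.

The rule is as follows. Put $m_k=2^kn_1$ for $k\ge0$.

1. After the first pair, draw an index $K$ with probabilities
$$
w_k=m_k^{-4/3}\min(vQ_1/m_k,\,2m_k)\quad(k\ge1),\qquad w_0=1-\sum_{k\ge1}w_k .\tag{2}
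$$
2. Run (1) with initial sample size $m_K$.
3. If $K=k\ge1$ and monitoring stops at once, at $m_k$, take another $m_k$ pairs with the probability $h_k$ defined in (6) below.

The share of $Q_n$ that lies within pairs can be computed blind, and it slightly predicts rejection. Step 3 uses it to cancel the error accumulated at smaller sample sizes. Randomizing over doubling levels to remove a bias is familiar from unbiased simulation (Rhee and Glynn, 2015). Here no reweighting is allowed, so the correction must come from the stopping decision.

We now turn to the stronger requirement. Call $N$ *conditionally exact* if, under $H_0$ and for all $\mu$, $\sigma^2$, $n$ and $x$,
$$
\mathbb P(N=n,\ T_n\le x)=\mathbb P(N=n)\,\mathbb P(T_n\le x).
$$
This says that the usual p-value is uniform among the trials of each final size.

**Theorem 2.** *Let $N$ be a conditionally exact rule, blinded or not, that terminates at every $(\mu_1,\mu_2,\sigma^2)$.*

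*(i) The distribution of $N$ is the same at all parameter values.*

*(ii) For each $n$, the event $\{N=n\}$ is independent of $(\bar X_n,\bar Y_n,Q_n)$. At any fixed $\mu_1-\mu_2$, the power of the t-test tends to $\alpha$ as $\sigma\to\infty$.*

Dantzig (1940) showed that no nontrivial fixed-sample test of Student's hypothesis has power free of $\sigma$. Stein (1945) overcame this by adaptive sampling. Theorem 2 shows that the obstacle returns if Student's distribution is to be retained given the sample size. It needs no moment or invariance assumption. In particular, it covers (1) and every internal pilot design.

The termination assumption cannot be dropped. Fix a planning mean $\mu_0$, a constant $s>0$ and $n_1\ge2$. Start with a target of $n_1$ pairs. When pair $i$ is observed, raise the target by a number $\nu_i$ drawn from the Poisson distribution with mean $\{(X_i-\mu_0)^2+(Y_i-\mu_0)^2\}/(2s)$. Stop when the target is reached:
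$$
N_p=\min\{n:\ n=n_1+\nu_1+\cdots+\nu_n\}.\tag{3}
$$

**Theorem 3.** *(i) The rule $N_p$ is blinded and conditionally exact.*

*(ii) Let $\rho=\{\sigma^2+(\mu_1-\mu_2)^2/4+(\mu-\mu_0)^2\}/s$. Then $N_p$ terminates if and only if $\rho\le1$. If $\rho<1$, then $\mathbb E(N_p)=n_1/(1-\rho)$.*

Part (i) holds for every $n_1\ge2$, however wrong $\mu_0$ and $s$ may be. It rests on the cycle lemma that underlies the total progeny formula of Dwass (1969).

To measure what conditional exactness costs, fix $r>0$, $0<\sigma_L<\sigma_U$ and the planning range
$$
\Theta=\{(\mu,\sigma^2):|\mu-\mu_0|\le r,\ \sigma_L^2\le\sigma^2\le\sigma_U^2\}.
$$
We consider families $(N_v)$ of conditionally exact rules, blinded or not, with two properties.

- **(a)** For each $v$ there is a $\delta_v>0$ such that $N_v$ terminates whenever $(\mu,\sigma^2)\in\Theta$ and $|\mu_1-\mu_2|<\delta_v$.
- **(b)** Under $H_0$, $\sup_\Theta\mathbb P(N_v\le\varepsilon n_{req})=o(1/v)$ as $v\to\infty$, for every $\varepsilon\in(0,1)$.

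Property (b) is the kind of protection against stopping short that Xu and Friede (2025, Theorem 2) proved for $N_b$ with $n_1\ge3$.

**Theorem 4.** *(i) Every family of conditionally exact rules with (a) and (b) satisfies, under $H_0$,*
$$
\liminf_{v\to\infty}\ \sup_\Theta\frac{\mathbb E(N_v)}{n_{req}}\ \ge\ \Gamma:=\frac{\{\sigma_L^2+\sigma_U^2+\min(r^2,\sigma_U^2-\sigma_L^2)\}^2}{4\sigma_L^2\sigma_U^2}.
$$

*(ii) The bound is attained within this class. If $r^2<\sigma_U^2-\sigma_L^2$, it is attained by (3) with $s=\sigma_L^2+\sigma_U^2+r^2$ and $n_1=\max(2,\lceil vs/4\rceil)$. Otherwise it is attained by the fixed sample size $\max(2,\lceil v\sigma_U^2\rceil)$.*

Under this criterion, unblinding brings no gain. Adaptation beats the fixed design precisely when $r^2<\sigma_U^2-\sigma_L^2$. Thus conditional exactness makes prior knowledge of the overall mean necessary, although the test itself does not involve that mean.

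## 3. Numerical illustration

Take $v=64$, which corresponds roughly to $\alpha=0.025$, power $0.8$ and $\delta_a=0.5$. Let $\sigma_L^2=1$, $\sigma_U^2=2$ and $r=1/2$. Then $s=3.25$, $n_1=52$ and $\Gamma\approx1.320$. The fixed design for this range has 128 pairs. Table 1 is calculated from Theorem 3(ii), without simulation.

**Table 1.** Expected number of pairs for rule (3) under $H_0$.

| $\sigma^2$ | $\lvert\mu-\mu_0\rvert$ | $n_{req}$ | $\mathbb E(N_p)$ | $\mathbb E(N_p)/n_{req}$ | $128/n_{req}$ |
|---|---|---|---|---|---|
| 1 | 0 | 64 | 75.1 | 1.174 | 2.000 |
| 1 | 0.5 | 64 | 84.5 | 1.320 | 2.000 |
| 1.5 | 0 | 96 | 96.6 | 1.006 | 1.333 |
| 1.5 | 0.5 | 96 | 112.7 | 1.174 | 1.333 |
| 2 | 0 | 128 | 135.2 | 1.056 | 1.000 |
| 2 | 0.5 | 128 | 169.0 | 1.320 | 1.000 |

The worst-case excess falls from 100% to 32%, and the t-test remains exact at every level.

## 4. Concluding remarks

Blinded monitoring can leave the type I error rate of the t-test exactly unchanged at a prescribed level. No rule that adapts to the variance and always terminates can preserve Student's distribution given the sample size.

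Theorem 1 is an existence result. Its construction is explicit, but we have not evaluated $n_0(\alpha)$, and our estimates would give a very large value. Rule (3) is simple to run, but in practice it needs a cap. If trials that reach the cap without stopping are analysed by a randomized within-pair permutation test, the overall error rate is still exactly $\alpha$, because reaching the cap is a blinded event.

All results assume normality, equal variances and the null hypothesis $\mu_1=\mu_2$. We do not know whether a blinded rule close to $N_b$ can make the p-value unconditionally uniform, that is, achieve Theorem 1(i) for all $\alpha$ at once.

## Supplementary material

We begin with five lemmas. Lemmas 1–3 and the proof of Theorem 1(i) are under $H_0$. There, $C$ and the implied constants depend only on $\alpha$, and $n$ and $m$ exceed a constant depending only on $\alpha$.

Put $b_n=n(2n-1)/v$, so that (1) stops when $Q_n\le b_n$. Let
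$$
D_i=\frac{X_i-Y_i}{\sqrt2},\qquad W_1=0,\qquad W_i=\sqrt{\frac{i-1}{2i}}\,(X_i+Y_i-2\bar Z_{i-1})\quad(i\ge2).
$$
By the Helmert transformation, $D_1,D_2,W_2,D_3,W_3,\ldots$ are independent $N(0,\sigma^2)$ variables, and $Q_n=\sum_{i\le n}(D_i^2+W_i^2)$.

The direction of $(D_1,D_2,W_2,\ldots,D_n,W_n)$ is uniform and independent of $(Q_n,Q_{n+1},\ldots)$. We call functions of this direction *scale-free*. For any function of this vector, the conditional expectation given $Q_n=q$ is an average over a sphere. It involves no unknown parameter and is unchanged by further conditioning on later values of $Q$.

The statistic $T_n$ is an increasing function of
$$
V_n=\Big(\frac{2n-1}{nQ_n}\Big)^{1/2}\sum_{i\le n}D_i .
$$
Its distribution function is $G_{2n-1}$, where $G_d$ denotes the distribution function of $\sqrt d$ times a coordinate of a uniform unit vector in $\mathbb R^d$. Diaconis and Freedman (1987) show that $\sup_x|G_d(x)-\Phi(x)|\le C/d$.

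The density $G_d'$ is proportional to $(1-x^2/d)^{(d-3)/2}$. Hence, uniformly on compact sets, the first four derivatives of $G_d$ are bounded, and Stirling's formula and differentiation give
$$
G_d(x)=\Phi(x)+\Psi(x)/d+\mathcal O(d^{-2}),\qquad xG_d'(x)+G_d''(x)=\mathcal O(1/d),\tag{4}
$$
for a fixed continuous function $\Psi$.

Let $z=\Phi^{-1}(1-\alpha)>0$, $\varphi=\Phi'$ and $c_n=G_{2n-1}^{-1}(1-\alpha)=z+\mathcal O(1/n)$. Define
$$
R_n=\mathbb I\{V_n>c_n\}-\alpha,\qquad A_n=\sum_{i\le n}D_i^2,\qquad \xi_n=\frac{2A_n}{Q_n}-1,\qquad \zeta_n=\frac{(2n-1)Q_1}{Q_n}.
$$
Thus $R_n+\alpha$ indicates rejection, and $\mathbb E(R_n\mid Q_n)=0$. The statistic $\xi_n$ is blinded.

**Lemma 1.** *Let $F_n$ be the scale-free event that $Q_j/Q_n\le b_j/b_n$ for some $j$ with $5\le j\le n-\log^2n$. Then $\mathbb P(F_n)\le Cn^{-4}$.*

**Proof of Lemma 1.** The ratio $Q_j/Q_n$ has the law of $\gamma_a/(\gamma_a+\gamma_d)$, where the $\gamma$'s are independent gamma variables with shapes $a=j-1/2$ and $d=n-j$. Put $p=a/(a+d)$, $u=j/n$ and $x=b_j/b_n=pu$. Apply the exponential Markov inequality to $x\gamma_d-(1-x)\gamma_a$ with exponent $(p-x)/\{x(1-x)\}$. This gives
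$$
\mathbb P(Q_j/Q_n\le x)\le\Big(\frac xp\Big)^a\Big(\frac{1-x}{1-p}\Big)^d=u^a(1+a/n)^d .
$$
For $5\le j\le n/2$, the bound is at most $(ue^{1-u})^a\le(ej/n)^4\,0.83^{a-4}$. For $j>n/2$, we have $u^a\le e^{-ad/n}$ and $a/n\ge1/3$, so it is at most $\{(1+a/n)e^{-a/n}\}^d\le0.96^{\,n-j}$. Summing over $j$ proves the lemma. □

**Lemma 2.** *Let $0\le l\le n/2$ and $\omega=1-Q_{n-l}/Q_n$.*

*(i)* $|\mathbb E(R_n\mid Q_{n-l},\ldots,Q_n)|\le C\{\omega^2+(l+1)/n^2\}$.

*(ii)* $|\mathbb E(R_n\mid Q_1,Q_{n-l},\ldots,Q_n)|\le C\{1/n+\omega+Q_1/Q_n\}$.

*(iii) For $n\in\{m,2m\}$,*
$$
\big|\mathbb E(R_n\mid Q_1,A_m,Q_m,A_{2m},Q_{2m})-\tfrac12z\varphi(z)\xi_n\big|\le C\{1/m+Q_1/Q_m+\xi_n^2\}.
$$

**Proof of Lemma 2.** All expectations in this proof are conditional on the stated variables.

(i) We may assume $\omega\le1/2$. Write $V_n=\lambda V_{n-l}+U$, where $U$ collects the last $l$ differences and
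$$
\lambda^2=(1-\omega)\frac{1-1/(2n)}{1-1/(2n-2l)}=1-\omega+\mathcal O(l/n^2).
$$
Conditionally, $V_{n-l}$ has distribution function $G=G_{2n-2l-1}$. The last $l$ vectors $(D_i,W_i)$ are uniform on their circles, independently of each other and of $V_{n-l}$. Thus $U$ is symmetric, $\mathbb EU^2=(1-1/(2n))\omega$ and $\mathbb EU^4\le3\omega^2$.

Expand $G\{(c_n-U)/\lambda\}$ to third order in $U$. Since $G$ is bounded, the remainder is $\mathcal O(U^4)$ for all $U$. Expanding also in $\lambda$, we obtain
$$
\mathbb E\,G\Big(\frac{c_n-U}{\lambda}\Big)=G(c_n)+\frac\omega2\{c_nG'(c_n)+G''(c_n)\}+\mathcal O\Big(\omega^2+\frac\omega n+\frac l{n^2}\Big).
$$
By (4), $G(c_n)=1-\alpha+\mathcal O((l+1)/n^2)$, and the second term is $\mathcal O(\omega/n)$. As $\omega/n\le\omega^2+n^{-2}$, part (i) follows.

(ii) and (iii). Suppose that, conditionally, $V_n=a_1V'+a_2V''+U$ with independent summands and $\mathbb EU=0$. Suppose also that $V'$ and $V''$ have laws of the form $G_d$ with $d\ge n/4$. Put $x=a_1^2+a_2^2$.

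Replacing $V'$ and $V''$ in turn by standard normal variables changes the rejection probability by $\mathcal O(1/n)$. It then equals $1-\mathbb E\Phi\{(c_n-U)/\sqrt x\}$. A first-order expansion at $(c_n,U,x)=(z,0,1)$ gives
$$
\mathbb ER_n=\tfrac12z\varphi(z)(x-1)+\mathcal O\{1/n+(x-1)^2+\mathbb EU^2\}\tag{5}
$$
for $|x-1|\le1/2$. For other $x$, (5) holds because $R_n$ is bounded.

For (ii), let $V'$ come from the vectors $(D_i,W_i)$ with $2\le i\le n-l$, and let $a_2=0$. Then $x=(1-1/(2n))(1-\omega-Q_1/Q_n)$ and $\mathbb EU^2\le\omega+2Q_1/Q_n$.

For (iii), let $V'$ come from $(D_2,\ldots,D_m)$. If $n=2m$, let $V''$ come from $(D_{m+1},\ldots,D_{2m})$, and otherwise let $a_2=0$. Then $x=(2-1/n)(A_n-Q_1)/Q_n=1+\xi_n+\mathcal O(1/m+Q_1/Q_m)$ and $\mathbb EU^2\le2Q_1/Q_m$.

In both cases (5) gives the claim. □

**Lemma 3.** *Let $\kappa=z\varphi(z)/(4\sqrt{2\pi})$, $B=Q_m/Q_{2m}$ and*
$$
\kappa_\pm(B)=\sqrt m\,\mathbb E\big[\zeta_m\,\mathbb I\{\pm\xi_m>0\}(R_{2m}-R_m)\mid B\big].
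$$
*Then $\epsilon_m:=\mathbb E|1+\kappa_+(B)/\kappa|+\mathbb E|1-\kappa_-(B)/\kappa|$ depends only on $m$ and $\alpha$, and $\epsilon_m\to0$ as $m\to\infty$.*

**Proof of Lemma 3.** All variables involved are scale-free. The variables $\zeta_m$ and $\sqrt m\,\xi_m$ are affine functions of beta variables and have bounded moments of every order. By the central limit theorem, they converge jointly to independent $\chi_1^2$ and $N(0,1)$ variables.

We have $\xi_{2m}=B\xi_m+(1-B)\xi'$, where $\xi'=2(A_{2m}-A_m)/(Q_{2m}-Q_m)-1$ has mean zero. Moreover, $(\zeta_m,\xi_m)$, $\xi'$ and $B$ are independent. Lemma 2(iii) therefore gives
$$
\kappa_\pm(B)=-\tfrac12z\varphi(z)(1-B)\,\mathbb E\big[\zeta_m\sqrt m\,\xi_m\,\mathbb I\{\pm\xi_m>0\}\big]+e_\pm,\qquad \mathbb E|e_\pm|\le Cm^{-1/2}.
$$
The expectation tends to $\pm1/\sqrt{2\pi}$, and $B\to1/2$ in mean. Hence $\kappa_\pm(B)\to\mp\kappa$ in mean. □

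**Lemma 4.** *A rule $N$ is conditionally exact if and only if, for every $n$, $\mathbb P(N=n\mid\bar Z_n,Q_n,T_n)$ is almost surely a function $g_n(\bar Z_n,Q_n)$.*

**Proof of Lemma 4.** The statistic $(\bar Z_n,Q_n,T_n)$ is sufficient for the first $n$ pairs, and its laws are mutually absolutely continuous. So the conditional probability has a version $\pi_n$ that is free of the parameters. Under $H_0$, the statistic $(\bar Z_n,Q_n)$ is complete and independent of $T_n$. Let $F$ be the null distribution function of $T_n$. Conditional exactness means that, for each $x$,
$$
\int\pi_n(\bar Z_n,Q_n,y)\,[\mathbb I\{y\le x\}-F(x)]\,dF(y)
$$
has mean zero at all null parameters. By completeness, it then vanishes almost surely for all rational $x$, so $\pi_n$ is almost everywhere constant in $y$. The converse is immediate. □

For the last lemma, put $\eta=(\mu_1-\mu_2)/2$, $t=\sigma^2$ and $p_n(\mu,\eta,t)=\mathbb P(N=n)$. Let
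$$
\mathcal D=\eta^{-1}\partial_\eta,\qquad \mathcal L_n=4n\,\partial_t-\partial_\mu^2 .
$$
The operator $\mathcal D$ preserves the class of smooth functions that are even in $\eta$. For a smooth $\phi$ with compact support in $\mathbb R\times(0,\infty)$, write $[f,\phi](\eta)=\iint f\phi\,d\mu\,dt$. Averaging over the parameter against a smooth weight is in the spirit of Woodroofe (1986).

**Lemma 5.** *Let $N$ be conditionally exact, and let $j\ge0$.*

*(i) The function $p_n$ is smooth and even in $\eta$, and $\{\partial_\eta^2+(2n-2+2j)\mathcal D\}\mathcal D^jp_n=\mathcal L_n\mathcal D^jp_n$.*

*(ii) At $\eta=0$, we have $\mathcal D^{j+1}p_n=\mathcal L_n\mathcal D^jp_n/(2n-1+2j)$.*

*(iii) For bounded $(a_n)$, the series $\sum_na_n[\mathcal D^jp_n,\phi]$ converges absolutely and locally uniformly in $\eta$. If it is constant on an open interval for $j=0$, it vanishes on that interval for all $j\ge1$.*

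**Proof of Lemma 5.** (i) Regard $g_n$ from Lemma 4 as a bounded function on $\mathbb R^{2n}$. Its expectation under $N(\boldsymbol\theta,tI)$ is smooth and solves the heat equation $\partial_tu=\frac12\Delta_{\boldsymbol\theta}u$. It is invariant under orthogonal maps that fix $(1,\ldots,1)$.

In our model, $\boldsymbol\theta$ has coordinate $\sqrt{2n}\,\mu$ along this vector. It has length $\sqrt{2n}\,|\eta|$ in the orthogonal complement, which has dimension $2n-1$. The radial form of the Laplacian gives the case $j=0$. The other cases follow from $\mathcal D\partial_\eta^2=\partial_\eta^2\mathcal D+2\mathcal D^2$.

(ii) We have $\partial_\eta^2f+a\mathcal Df=\eta^{-a}\partial_\eta(\eta^a\partial_\eta f)$. Integrating (i) therefore yields
$$
\mathcal D^{j+1}p_n(\mu,\eta,t)=\int_0^1y^{2n-2+2j}\,(\mathcal L_n\mathcal D^jp_n)(\mu,y\eta,t)\,dy .
$$
Now put $\eta=0$.

(iii) Let $\|\cdot\|$ be the $L^1$ norm in $\eta$ on $[-c,c]$, for any $c>0$. The last display and integration by parts in $(\mu,t)$ give
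$$
\big\|[\mathcal D^{j+1}p_n,\phi]\big\|\le\frac{4n\big\|[\mathcal D^jp_n,\partial_t\phi]\big\|+\big\|[\mathcal D^jp_n,\partial_\mu^2\phi]\big\|}{2n-2}.
$$
Since $p_n\ge0$ and $\sum_np_n\le1$, induction on $j$ shows that $\sum_n\|[\mathcal D^jp_n,\phi]\|<\infty$ for all $j$ and $\phi$.

Also $\partial_\eta[\mathcal D^jp_n,\phi]=\eta[\mathcal D^{j+1}p_n,\phi]$. Thus the $L^1$ norms of the derivatives are summable, and hence so are the supremum norms. Each series is therefore continuous, and its derivative is $\eta$ times the next series. This proves the last assertion for $\eta\ne0$, and by continuity at $\eta=0$. □

**Proof of Theorem 1.**

Since $\sum_{k\ge1}w_k\le2\sum_{k\ge1}m_k^{-1/3}\le8n_1^{-1/3}$, formula (2) defines probabilities for large $n_1$. Let $\tau_k=\min\{n\ge m_k:Q_n\le b_n\}$, so that $\tau_0=N_b$. By the strong law, each $\tau_k$ is finite almost surely. Hence $N_e$ terminates, and $N_e\ge\tau_K\ge N_b$.

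(i) *Step 1: the doubling probabilities.* For $k\ge0$, put
$$
L_k=\sum_{j\ge0}w_jR_{\tau_j}\mathbb I\{m_k/2<\tau_j\le m_k\},\qquad H_k=w_kh_k(R_{2m_k}-R_{m_k}),
$$
$$
J_k(q)=\mathbb E\Big[\sum_{i<k}(L_i+H_i)\,\Big|\,Q_{m_k}=q\Big].
$$
Here $h_0=0$ and, for $k\ge1$ and $m=m_k$,
$$
h_k=\min\Big\{1,\ \frac{m^{11/6}\,b_m\,|J_k(Q_m)|}{\kappa\,Q_m}\Big\}\,\mathbb I\{Q_m\le b_m,\ J_k(Q_m)\,\xi_m>0\}.\tag{6}
$$
The sum defining $J_k$ involves only $h_0,\ldots,h_{k-1}$ and $(D_i,W_i)_{i\le m_k}$. So the recursion is well defined, $J_k$ is a known function, and $h_k$ is a blinded statistic.

By construction and dominated convergence,
$$
\mathbb ER_{N_e}=\sum_{k\ge0}\mathbb E(L_k+H_k)=\lim_{k\to\infty}\mathbb EJ_k(Q_{m_k}).
$$
It therefore suffices to prove, for all $k$ and $q$, that
$$
|J_k(q)|\le\kappa\,m_k^{-11/6}\,\psi_k(q),\qquad \psi_k(q):=\min(1,q/b_{m_k}).\tag{7}
$$

*Step 2: the error from one range of sample sizes.* Fix $k$, and put $m=m_k$ and $\ell=\lceil\log^2m\rceil\le m/4$. We show that
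$$
|\mathbb E(L_k\mid Q_m)|\le C\ell^2m^{-2}\psi_k(Q_m).\tag{8}
$$
In this step, $n$ ranges over the integers in $(m/2,m]$. If $n\ge m_j$, let $l=\min(\ell,n-m_j)$ and
$$
E_{j,n}=\{Q_i>b_i\text{ for }n-l\le i<n,\ \ Q_n\le b_n\}.
$$
If $n<m_j$, let $E_{j,n}=\emptyset$. On $E_{j,n}$, the variable $\omega$ of Lemma 2 satisfies $\omega\le1-b_{n-l}/b_n\le3l/n$. If $l\ge1$, the event also forces $Q_m>b_{n-1}\ge b_m/5$, and so $\psi_k(Q_m)\ge1/5$.

Suppose that $E_{j,n}$ occurs but $\tau_j\ne n$. Then $l=\ell$, $Q_{n-1}>b_{n-1}$, and $Q_i\le b_i$ for some $i$ with $n_1\le i\le n-1-\ell$. Hence
$$
\{\tau_j=n\}\subset E_{j,n}\subset\{\tau_j=n\}\cup F_{n-1}.
$$
Put $\Sigma=\sum_n\mathbb I_{F_{n-1}}$, which is scale-free. Then $\sum_n\mathbb I_{E_{j,n}}\le1+\Sigma$. Lemma 1 gives $\mathbb E\Sigma\le Cm^{-3}$ and $\mathbb E\Sigma^2\le C$.

Let $S_j=\sum_nR_n\mathbb I_{E_{j,n}}$. For $j\le k-2$ we have $l=\ell$, so $S_j=S_0$. It follows that
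$$
L_k=S_0+\sum_{j\ge\max(1,k-1)}w_j(S_j-S_0)+e,\qquad |e|\le5\Sigma\,\psi_k(Q_m).\tag{9}
$$
The term $e$ contributes at most $Cm^{-3}\psi_k(Q_m)$ to (8).

If $k=0$, then $S_0=R_m\mathbb I\{Q_m\le b_m\}$ has conditional mean zero. If $k\ge1$, every $E_{0,n}$ has $l\ge1$. Applying Lemma 2(i) to each summand then gives
$$
|\mathbb E(S_0\mid Q_m)|\le C\ell^2m^{-2}\,\mathbb E(1+\Sigma)\,\psi_k(Q_m).
$$

For the middle term of (9), put $\zeta'=mQ_1/Q_{\lceil m/2\rceil}$. This variable is scale-free and has bounded moments. On any $E_{i,n}$ we have $Q_n\le b_m\psi_k(Q_m)$, and therefore, for $j\ge1$,
$$
w_j\le m_j^{-7/3}vQ_1\le2m\,m_j^{-7/3}\,\zeta'\psi_k(Q_m).
$$
As $w_j$ is a function of $Q_1$, Lemma 2(ii) shows for $i\in\{0,j\}$ that
$$
|\mathbb E(w_jS_i\mid Q_m)|\le Cm_j^{-7/3}\,\mathbb E\{\zeta'(\ell+\zeta')(1+\Sigma)\}\,\psi_k(Q_m)\le C\ell\,m_j^{-7/3}\psi_k(Q_m).
$$
The sum over $j\ge\max(1,k-1)$ is at most $C\ell m^{-7/3}\psi_k(Q_m)$. This proves (8).

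*Step 3: induction.* Bound (7) holds for $J_0=0$. Suppose that it holds for $k$, and write $m=m_k$. Then $J_{k+1}(q)$ is the conditional expectation, given $Q_{2m}=q$, of
$$
\big[J_k(Q_m)\mathbb I\{Q_m\le b_m\}+H_k\big]+J_k(Q_m)\mathbb I\{Q_m>b_m\}+L_k.\tag{10}
$$
The first two terms are zero if $k=0$, so in treating them we take $k\ge1$.

On $\{Q_m\le b_m\}$ we have $vQ_1/m\le2m$, so $w_k=m^{-4/3}\zeta_mQ_m/b_m$. By (7), the truncation at 1 in (6) has no effect. Hence
$$
w_kh_k=\kappa^{-1}\sqrt m\,\zeta_m\,|J_k(Q_m)|\,\mathbb I\{Q_m\le b_m,\ J_k(Q_m)\xi_m>0\}.
$$
In the notation of Lemma 3, the first term of (10) therefore contributes
$$
\mathbb E\big[J_k(qB)\,\mathbb I\{qB\le b_m\}\,\{1\pm\kappa_\pm(B)/\kappa\}\big],
$$
where the sign is that of $J_k(qB)$. Since $\psi_k$ is nondecreasing, this is at most $\epsilon_m\kappa m^{-11/6}\psi_k(q)$ in absolute value.

The sum $\sum_{i<k}(L_i+H_i)$ is bounded by 2 in absolute value, and it vanishes unless $N_b\le m/2$. Together with $Q_m>b_m$, that event implies $F_m$. By Lemma 1, $|J_k|\le Cm^{-4}$ on $(b_m,\infty)$. The second term of (10) vanishes when $q\le b_m$, so it contributes at most $Cm^{-4}\psi_k(q)$.

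By (8), the third term contributes at most $C\ell^2m^{-2}\psi_k(q)$. Finally, $\psi_k\le5\psi_{k+1}$. Altogether,
$$
|J_{k+1}(q)|\le5\big(\epsilon_m+Cm^{-1/6}\log^4m\big)\,\kappa\,m^{-11/6}\,\psi_{k+1}(q).
$$
By Lemma 3, we can choose $n_0(\alpha)$ so that $5(\epsilon_m+Cm^{-1/6}\log^4m)\le2^{-11/6}$ for all $m\ge n_0(\alpha)$. Then (7) holds for $k+1$, and (i) is proved.

(ii) Now let $\mu_1,\mu_2$ be arbitrary. Constants may depend on the quantities held fixed. The event $N_e\ne N_b$ requires $K\ge1$ and $N_b\le m_K$. Also $N_e\le2m_K+M$, where $M=1+v\sup_n\hat\sigma^2_{n,blind}$.

We have $\hat\sigma^2_{n,blind}\le n^{-1}\sum_{i\le n}\{(X_i-\mu)^2+(Y_i-\mu)^2\}$, and the right side is a reverse martingale. By Doob's inequality, every $L^p$ norm of $M$ with $p<\infty$ is $\mathcal O(n_{req})$ in both limits. The same holds for $vQ_1$.

Use $w_k\le m_k^{-7/3}vQ_1$ and the Cauchy–Schwarz inequality. For $a\in\{0,1,2\}$, this gives
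$$
\mathbb E\big[N_e^a\,\mathbb I\{N_e\ne N_b\}\big]\le C\sum_{k\ge1}n_{req}\,m_k^{-7/3}(m_k+n_{req})^a\,\mathbb P(N_b\le m_k)^{1/2}.
$$
The terms with $m_k>n_{req}/2$ sum to $\mathcal O(n_{req}^{a-4/3})$. Theorem 2 of Xu and Friede (2025) gives $\mathbb P(N_b\le n_{req}/2)=\mathcal O(n_{req}^{-(n_1-1)})$ in both limits. So the remaining terms sum to $\mathcal O(n_{req}^{a+1-(n_1-1)/2})$, which is of smaller order for $n_1\ge6$. Since $0\le N_e-N_b\le N_e\mathbb I\{N_e\ne N_b\}$, all three bounds follow. □

**Proof of Theorem 2.**

(i) Put $\Delta=\partial_\mu^2+\partial_\eta^2$ and $\mathcal A=4\partial_t-2\mathcal D$. The cases $j=0,1$ of Lemma 5(i) read
$$
\Delta p_n=n\mathcal Ap_n+2\mathcal Dp_n,\qquad \Delta\mathcal Dp_n=n\mathcal A\mathcal Dp_n.\tag{11}
$$
Consequently,
$$
n^{-1}\Delta^2p_n=\Delta\mathcal Ap_n+2\mathcal A\mathcal Dp_n.\tag{12}
$$
Let $u_k=\sum_nn^{-k}p_n=\mathbb E(N^{-k})$. Termination gives $u_0=1$. For $k\ge1$ the series converges uniformly, so $u_k$ is bounded and continuous.

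Below, identities are integrated against test functions $\phi(\mu,t)\chi(\eta)$. These span a dense set of test functions, and Lemma 5(iii) justifies summation term by term.

Suppose that $u_k$ depends on $t$ only. By Lemma 5(iii),
$$
\sum_nn^{-k}\mathcal Dp_n=\sum_nn^{-k}\mathcal D^2p_n=0.\tag{13}
$$
Multiply (12) by $n^{-k}$ and sum over $n$. This yields $\Delta^2u_{k+1}=4\Delta\partial_tu_k=0$ in the sense of distributions.

By continuity, for each $t$ the function $u_{k+1}(\cdot,\cdot,t)$ is a bounded solution of $\Delta^2u=0$ on the whole plane. Its Fourier transform is supported at the origin. So it is a polynomial and, being bounded, a constant. By induction, every $u_k$ depends on $t$ only, and (13) holds for every $k$.

Now multiply the first identity in (11) by $n^{-k-1}$ and sum. This gives $4\partial_tu_k=\Delta u_{k+1}=0$. Hence all moments of the bounded variable $1/N$ are free of the parameters, and so is its distribution.

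(ii) By (i) and completeness, $g_n$ in Lemma 4 equals the constant $p_n$ almost everywhere. This is the asserted independence. The power is thus $\sum_np_n\mathbb P(T_n>t_{2n-2,1-\alpha})$, which tends to $\alpha$ as $\sigma\to\infty$ by dominated convergence. □

**Proof of Theorem 3.**

(i) Each Poisson mean is symmetric in $X_i$ and $Y_i$, so the rule is blinded.

We use the cycle lemma (Dvoretzky and Motzkin, 1947) in the following form. Let $k_1,\ldots,k_n$ be nonnegative integers with sum $n-n_1$. Then exactly $n_1$ of their $n$ cyclic shifts satisfy $n_1+k_1+\cdots+k_j>j$ for all $j<n$.

The triples $(X_i,Y_i,\nu_i)$ are independent and identically distributed. A cyclic shift of the first $n$ triples leaves $(\bar Z_n,Q_n,T_n)$ and $\sum_{i\le n}\nu_i$ unchanged. Given the outcomes, this sum is Poisson with mean
$$
\Lambda_n=\{Q_n+2n(\bar Z_n-\mu_0)^2\}/(2s).
$$
Averaging over the $n$ shifts gives, for $n\ge n_1$,
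$$
\mathbb P(N_p=n\mid\bar Z_n,Q_n,T_n)=\frac{n_1}{n}\,e^{-\Lambda_n}\frac{\Lambda_n^{\,n-n_1}}{(n-n_1)!}.
$$
The right side does not involve $T_n$, so Lemma 4 applies.

(ii) The variable $N_p$ is the total progeny of a Galton–Watson process with $n_1$ ancestors (Dwass, 1969). The offspring law is that of $\nu_1$, which is nondegenerate with mean $\rho$. Such a process dies out almost surely if and only if $\rho\le1$. For $\rho<1$, its total progeny is a sum of $n_1$ independent copies of a variable $P\ge1$ with mean $1/(1-\rho)$ and variance $\operatorname{Var}(\nu_1)/(1-\rho)^3$. □

**Proof of Theorem 4.**

Write $t_L=\sigma_L^2$ and $t_U=\sigma_U^2$.

(i) By (a) and Lemma 5(ii) and (iii), at $\eta=0$ we have
$$
\sum_n\frac{\mathcal L_np_n}{2n-1}=0,\qquad \sum_n\frac{\mathcal L_n^2p_n}{4n^2-1}=0,
$$
as distributions on the interior of $\Theta$. We use $\sum_np_n=1$ together with
$$
\frac{4n}{2n-1}=2+\frac2{2n-1},\qquad \frac{16n^2}{4n^2-1}=4+\frac4{4n^2-1},\qquad \frac{8n}{4n^2-1}=\frac4{2n-1}-\frac4{4n^2-1}.
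$$
With $f_v=\mathbb E\{2v/(2N_v-1)\}$ and $e_v=\mathbb E\{2v/(4N_v^2-1)\}$, the two identities become
$$
2\partial_tf_v=\partial_\mu^2f_v,\qquad 4\partial_t\partial_\mu^2f_v=(2\partial_t+\partial_\mu^2)^2e_v.\tag{14}
$$
Split both expectations at $N_v=\varepsilon vt$ and apply (b), with $\varepsilon$ arbitrarily close to 1. This gives $f_v\le1/t+o(1)$ and $e_v=o(1)$, uniformly on $\Theta$.

Suppose that $\sup_\Theta\mathbb E(N_v)/(vt)\le\gamma<\infty$ along a sequence $v\to\infty$. By Jensen's inequality, $f_v\ge1/(\gamma t)$. A subsequence of $f_v$ converges weak-star in $L^\infty(\Theta)$ to a function $f$. By (14), it satisfies
$$
\frac1{\gamma t}\le f\le\frac1t,\qquad 2\partial_tf=\partial_\mu^2f,\qquad \partial_t\partial_\mu^2f=0.\tag{15}
$$
It follows that $\partial_t^2f=\partial_\mu^4f=0$. So $f$ is a polynomial, and the inequalities hold on all of $\Theta$.

Averaging $f$ with its reflection about $\mu=\mu_0$ preserves (15). We may therefore take
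$$
f(\mu,t)=a-c\{t+(\mu-\mu_0)^2\}
$$
for constants $a$ and $c$. Put
$$
r_0^2=\min(r^2,t_U-t_L),\qquad t^*=(t_L+t_U+r_0^2)/2,\qquad t'=t^*-r_0^2 .
$$
Both $t^*$ and $t'$ lie in $[t_L,t_U]$. Since $f$ is affine in $t$, we can interpolate its lower bounds at $t_L$ and $t_U$ to get
$$
\frac1{t^*}\ \ge\ f(\mu_0,t^*)=f(\mu_0+r_0,t')\ \ge\ \frac{t_L+t_U-t'}{\gamma\,t_Lt_U}=\frac{t^*}{\gamma\,t_Lt_U}.
$$
Thus $\gamma\ge(t^*)^2/(t_Lt_U)=\Gamma$.

(ii) If $r^2\ge t_U-t_L$, then $\Gamma=t_U/t_L$. The fixed design is conditionally exact, satisfies (a) and (b), and attains this value.

Otherwise, use (3) with the stated $s$ and $n_1$. Under $H_0$ we have $\rho\le(t_U+r^2)/s<1$ on $\Theta$. This inequality $\rho<1$ persists for small $|\mu_1-\mu_2|$, so (a) holds. By Theorem 3(ii), uniformly on $\Theta$,
$$
\frac{\mathbb E(N_p)}{vt}\longrightarrow\frac{s^2}{4t\{s-t-(\mu-\mu_0)^2\}} .
$$
The denominator is concave in $t$. It is smallest when $|\mu-\mu_0|=r$ and $t\in\{t_L,t_U\}$, where it equals $4t_Lt_U$. So the supremum tends to $\Gamma$.

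It remains to check (b). Since $4t(s-t)\le s^2$ and $n_1\ge vs/4$, we have $\mathbb E(N_p)\ge vt$. For the variable $P\ge1$ in the proof of Theorem 3, $\mathbb EP^2$ is bounded on $\Theta$ by a constant $C_1$. Hence $\mathbb Ee^{-hP}\le\exp(-h\,\mathbb EP+h^2C_1/2)$ for $h>0$. Markov's inequality with $h=(1-\varepsilon)/C_1$ gives
$$
\mathbb P(N_p\le\varepsilon vt)\le\mathbb P\{N_p\le\varepsilon\,\mathbb E(N_p)\}\le\exp\{-n_1(1-\varepsilon)^2/(2C_1)\}.
$$
This is $o(1/v)$ uniformly on $\Theta$. □
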